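# REPEATED OPTIMAL APPROXIMATION BY POSITIVE SEMIDEFINITE SOLUTIONS OF $X^TAX=B$ WITH RANDOM $X$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal P_n=\{A\in R^{n\times n}\mid x^TAx\ge0\ \ \forall x\in R^n\}$. The first problem below is due to Xie and Zhang. The second is the subject of this paper.

**Problem I.** Given $X$, $B$ and $\tilde A$, find the matrix nearest to $\tilde A$ among the minimizers of $\|X^TAX-B\|_F$ over $\mathcal P_n$.

**Problem II.** Solve Problem I repeatedly, with independent Gaussian $X\in R^{n\times r}$, exact data $B=X^TA_*X$ from a fixed $A_*\in\mathcal P_n$, and $\tilde A$ equal to the previous solution. How much does semidefiniteness accelerate the convergence?

The constraint acts only on the symmetric part. Without it, the mean-square error of that part contracts by a factor close to $1-\rho$ per step, where $\rho\approx r(r+1)/n^2$. Let $k=\operatorname{rank}(A_*+A_*^T)\ge1$. We prove that with the constraint the asymptotic factor, for the worst starting matrix, lies between $(1-\rho)^2$ and $1-\rho$. So the speed is at most doubled. It is asymptotically doubled when $k\ll r\ll n$, and asymptotically unchanged when $k\gg(r+\log n)^2$. If $k=o(n)$ and $r/n\to\alpha\in(0,1)$, the factor tends to $\max\{(1-\alpha^2)^2,1-\alpha\}$.

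*Key words:* positive semidefinite matrix, optimal approximation, random projection method, rate of convergence.

## 1. Introduction

Dai and Lancaster [2] derived the equation $X^TAX=B$ from an inverse vibration problem. Xie and Zhang [1] described its least-squares solutions in $\mathcal P_n$, proved that Problem I has a unique solution, and treated the case $B=-B^T$ explicitly. For a single problem of this kind, see also [3, 4].

Problem I corrects a model $\tilde A$ after one experiment. We ask what happens when the model is corrected after every experiment in a long series. Semidefiniteness could be expected to help greatly: for $r=1$, a symmetric semidefinite matrix of rank $k$ can be recovered from $O(nk)$ experiments by convex programming [5], whereas a general symmetric matrix needs about $n^2/2$.

The closest earlier results concern the iteration without the constraint. For $r=1$, Leventhal and Lewis [6] obtained the factor $1-2/(n(n+2))$, and Stich, Müller and Gärtner [7] refined their analysis. For general $r$ it is a sketch-and-project method in the sense of Gower and Richtárik [8], who also showed that the squared bias of such methods decays with the square of the mean-square bound. For random projections onto convex sets, upper bounds based on one-step contraction are given in [9]. We know of no earlier lower bound for the constrained iteration. One-step contraction of the error also cannot give our improved upper bound, as explained after Theorem 4.1.

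We write $\langle E,F\rangle=\operatorname{tr}F^TE$, and $\|\cdot\|$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The range, null space and Moore–Penrose inverse of $E$ are $\mathcal R(E)$, $\mathcal N(E)$ and $E^+$. For symmetric $E$, the positive part is $[E]_+$, the traceless part is $E^\circ=E-(\operatorname{tr}E/n)I$, and $E\succeq0$ means that $E$ is semidefinite. Expectation is $\mathbb E$. Constants in $O(\cdot)$ are absolute.

Fix $1\le r<n$ and $A_0,A_*\in\mathcal P_n$. Let $X_1,X_2,\dots\in R^{n\times r}$ have independent standard normal entries. Let $A_t$ solve Problem I with
$$X=X_t,\qquad B=X_t^TA_*X_t,\qquad \tilde A=A_{t-1}.$$
Split $A_t=S_t+K_t$ and $A_*=S_*+K_*$ into symmetric and anti-symmetric parts. Put $\Delta_t=S_t-S_*$, $k=\operatorname{rank}S_*$, and
$$\beta=\frac rn,\qquad \rho=\frac{r(nr+n-2)}{n(n-1)(n+2)},\qquad \sigma=\frac{r(n-r)}{n(n-1)(n+2)}.$$
Then $\rho+n\sigma=\beta$, $\ \beta^2\le\rho\le2\beta^2$ and $r\sigma\le\rho$.

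**Definition 1.** The rate of Problem II is
$$\gamma=\sup_{S_0\succeq0}\ \limsup_{t\to\infty}\big(\mathbb E\|\Delta_t\|^2\big)^{1/t}.$$

Our results are as follows.

| Range | Rate | Theorem |
|---|---|---|
| $k=0$, that is, $B=-B^T$ | $\gamma\le1-r/n$ | 2.1 |
| every $k\ge1$ | $(1-\rho)^2\le\gamma\le1-\rho$ | 3.1 |
| $k\ge1,\ k/r\to0,\ r/n\to0$ | $\gamma=1-(2-o(1))\rho$ | 4.1 |
| $k\ge1,\ k/n\to0,\ r/n\to\alpha\in(0,1)$ | $\gamma\to\max\{(1-\alpha^2)^2,1-\alpha\}$ | 4.2 |
| $(r+\log n)^2/k\to0$ | $\gamma=1-(1+o(1))\rho$ | 5.1 |

Thus the special case treated in [1] is the only one in which the speed can be more than doubled. For $k$ between the orders $r$ and $(r+\log n)^2$, we do not determine the exact gain between one and two.

Section 2 studies one step and Section 3 proves the lower bounds. Sections 4 and 5 treat small and large rank. Section 6 gives the algorithm and an example.

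## 2. The Optimal Approximation Step

Let $P$ be the orthogonal projector onto $\mathcal R(X)$, and let $Q=I-P$. Then $P$ is uniformly distributed among projectors of rank $r$. Let $\Pi$ be the orthogonal projector onto $\mathcal R(S_*)$, let $\Pi^\perp=I-\Pi$, and for $k\geq1$ let $\lambda$ be the least positive eigenvalue of $S_*$. The first two lemmas are standard.

**Lemma 2.1.** *For symmetric $E$,*
$$\mathbb E\,PEP=\rho E+\sigma(\operatorname{tr}E)I,\qquad \mathbb E\|PEP\|^2=\rho\|E\|^2+\sigma(\operatorname{tr}E)^2,\tag{2.1}$$
$$\mathbb E\|(E-PEP)^\circ\|^2\ge(1-\rho-2\sigma/n)\|E^\circ\|^2.\tag{2.2}$$
*For anti-symmetric $E$, $\ \mathbb E\,PEP=\frac{r(r-1)}{n(n-1)}E$.*

*Proof.* Orthogonal invariance, together with $\operatorname{tr}P=\operatorname{tr}P^2=r$, gives
$$\mathbb E\,p_{ij}p_{lm}=(\rho-\sigma)\delta_{ij}\delta_{lm}+\sigma(\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}).$$
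This proves (2.1) and the last assertion. With $\tau=\operatorname{tr}E$ it also gives
$$\mathbb E\|E-PEP\|^2=(1-\rho)\|E^\circ\|^2+(1-\beta)\tau^2/n,$$
$$\mathbb E(\operatorname{tr}(E-PEP))^2=2\sigma\|E^\circ\|^2+(1-\beta)^2\tau^2.$$
Subtracting $1/n$ times the second identity from the first proves (2.2). ∎

**Lemma 2.2.** *(a) For $s\ge0$, with probability at least $1-4e^{-s^2/2}$, all unit vectors $z\in\mathcal R(\Pi)$ satisfy*
$$\big|\,\|Pz\|-\sqrt{r/n}\,\big|\le4(\sqrt k+s)/\sqrt n.$$
*The same holds with $(P,r)$ and $(\Pi,k)$ interchanged.*

*(b) If $E$ is symmetric and traceless, then $\|PEP\|_2\le32(r+\log n)\|E\|/n$ with probability at least $1-n^{-4}/2$.*

*Proof.* (a) Put $h=\sqrt k+s$. By [10, Theorem II.13], an $m\times k$ standard Gaussian matrix $G$ satisfies $|\,\|Gv\|-\sqrt m\,|\le h$ for all unit $v$, with probability at least $1-2e^{-s^2/2}$. By invariance, we may let $P$ project onto the first $r$ coordinates and take $\mathcal R(\Pi)=\mathcal R(G)$ with $m=n$. Apply the bound to the numerator and denominator of $\|PGv\|/\|Gv\|$. This proves (a) if $h\le\sqrt n/2$, and otherwise (a) is trivial.

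(b) Let $\|E\|=1$, let $g$ be a standard Gaussian vector, and put $z=g/\|g\|$. Since $z$ and $\|g\|$ are independent, Jensen's inequality gives
$$\mathbb Ee^{\pm nz^TEz/4}\le\mathbb Ee^{\pm g^TEg/4}=\det(I\mp E/2)^{-1/2}\le e^{1/8}.$$
A $1/4$-net of at most $9^r$ points in the unit sphere of $R^r$ now gives
$$\Pr(\|PEP\|_2>8u/n)\le3\cdot9^re^{-u}.$$
Take $u=4(r+\log n)$. ∎

The data are consistent, so the least-squares solutions are the matrices $A\in\mathcal P_n$ with $PAP=PA_*P$. Hence Problem I separates into two parts. The anti-symmetric part $K$ is replaced by $K-P(K-K_*)P$. The symmetric part $S\succeq0$ is replaced by its projection $\hat S$ onto
$$\mathcal C=\{S'\succeq0\mid PS'P=PS_*P\}.$$
Throughout, a hat marks a quantity after one step, and
$$\Delta=S-S_*,\qquad M=\Delta-P\Delta P,\qquad Y=\hat\Delta-M.$$
The matrix $S_*+M$ is the projection of $S$ onto the affine space $PS'P=PS_*P$. Therefore $\hat S$ is also the projection of $S_*+M$ onto $\mathcal C$.

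**Lemma 2.3.** *(a) $\|\hat\Delta\|^2\le\|\Delta\|^2-\|P\Delta P\|^2$ and $\|\hat S-S\|\le\|\Delta\|$.*

*(b) $Q(\hat S-S)\hat S=0$.*

*(c) If $X^TS_*X$ is positive definite, there is $Z\succeq0$ such that*
$$Z\hat S=0,\qquad Y=Z-PZP,\qquad 0\le\operatorname{tr}Y=\operatorname{tr}QZ\le\tfrac12\operatorname{tr}[P\Delta P]_+.$$

*Proof.* Part (a) follows from $S_*\in\mathcal C$.

For every matrix $\Theta$ and real $s$, we have $(I+sQ\Theta)\hat S(I+sQ\Theta)^T\in\mathcal C$. Differentiating its squared distance from $S$ at $s=0$ gives (b).

In (c), the set $\mathcal C$ contains the positive definite matrix $PS_*P+Q$. The optimality conditions therefore give $\hat S-S=Z+P\Lambda P$ for some symmetric $\Lambda$, with $Z\succeq0$ and $Z\hat S=0$. Multiplying by $P$ on both sides determines $P\Lambda P$ and yields $Y=Z-PZP$.

Suppose $Z\ne0$. Let the columns of $V$ be an orthonormal basis of $\mathcal R(Z)$, and put $Z_0=V^TZV$ and $G=V^TPV$. From $V^T\hat SV=0$ and $S\succeq0$,
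$$V^TP\Delta PV\succeq Z_0-GZ_0G.$$
If $Gv=0$, this gives $v^TZ_0v\le0$, so $v=0$. Thus $G$ is invertible and $PVG^{-1/2}$ has orthonormal columns. Hence
$$\operatorname{tr}[P\Delta P]_+\ge\operatorname{tr}Z_0(G^{-1}-G)\ge2\operatorname{tr}Z_0(I-G)=2\operatorname{tr}QZ.\qquad∎$$

The next theorem collects the bounds that follow by the arguments of [6–9].

**Theorem 2.1.** *For all $t$,*
$$\mathbb E\|\Delta_t\|^2\le(1-\rho)^t\|\Delta_0\|^2,\qquad \mathbb E\|K_t-K_*\|^2=\Big(1-\frac{r(r-1)}{n(n-1)}\Big)^t\|K_0-K_*\|^2.$$
*If $k=0$, then $\gamma\le1-r/n$. If the semidefinite constraint is dropped, the rate lies between $1-(1+2/(nr))\rho$ and $1-\rho$ for every $S_*$.*

*Proof.* The displayed formulas follow from Lemmas 2.1 and 2.3(a). If $k=0$, then $\hat S=QSQ$ and $\mathbb E\|QSQ\|^2\le\mathbb E\|QS\|^2=(1-\beta)\|S\|^2$. Without the constraint we have $\hat\Delta=M$, and (2.1) and (2.2) apply. ∎

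The anti-symmetric error is thus known exactly, and it eventually dominates in mean square if $K_0\ne K_*$. From now on we consider only the symmetric part.

## 3. Lower Bounds for Problem II

The first bound comes from a ball about a scalar matrix, with $S_*$ on its boundary. On average, the iterates can approach that boundary from inside only slowly.

**Theorem 3.1.** *Put $c=\operatorname{tr}S_*/n$, $\ d=\|S_*-cI\|$ and $d_0=\|S_0-cI\|$. If $d_0<d$, then for all $t$,*
$$\mathbb E\|\Delta_t\|\ge\|\mathbb E\Delta_t\|\ge\frac{d^2-d_0^2}{2d}(1-\rho)^t.\tag{3.1}$$
*In particular, if $S_0=0$ and $1\le k<n/2$, then*
$$\mathbb E\|\Delta_t\|\ge\Big(\frac12-\frac kn\Big)(1-\rho)^t\|S_*\|.\tag{3.2}$$
*For every $S_*\ne0$ we have $(1-\rho)^2\le\gamma\le1-\rho$.*

*Proof.* The projection of $cI$ onto the affine space $PS'P=PS_*P$ is $J=PS_*P+cQ$. This matrix is semidefinite, so $J\in\mathcal C$ and $\|\hat S-J\|\le\|S_*+M-J\|$. With $E=S-cI$, we have
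$$S_*+M-J=E-PEP,\qquad J-cI=PS_*^\circ P.$$
By orthogonality,
$$\|\hat S-cI\|^2=\|\hat S-J\|^2+\|J-cI\|^2\le\|E-PEP\|^2+\|PS_*^\circ P\|^2.$$
By (2.1), the expectation of the right side is at most $(1-\rho)\|E\|^2+\rho d^2$. Hence $y=\|\mathbb ES_t-cI\|$ satisfies
$$y^2\le\mathbb E\|S_t-cI\|^2\le d^2-(1-\rho)^t(d^2-d_0^2).$$
Since $\|\mathbb E\Delta_t\|\ge d-y\ge(d^2-y^2)/(2d)$, we obtain (3.1).

If $S_0=0$, then $d_0^2=nc^2\le(k/n)\|S_*\|^2$ and $d^2=\|S_*\|^2-d_0^2$. This gives (3.2).

If $S_*$ is not scalar, the start $S_0=cI$ shows that $\gamma\ge(1-\rho)^2$. If $S_*=cI\ne0$, take a traceless $\Delta_0$ with $0<\|\Delta_0\|<c$. Then $Y=0$ at every step, so $\mathbb E\Delta_t=(1-\rho)^t\Delta_0$ and the same bound follows. The upper bound is in Theorem 2.1. ∎

A second bound becomes relevant when $r$ is a large fraction of $n$.

**Theorem 3.2.** *If $1\le k<n-r$, then $\gamma\ge1-r/(n-k)$.*

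*Proof.* Let $R_1$ be the orthogonal projector onto $\mathcal N(P)\cap\mathcal N(S_*)$. Almost surely it has rank $n-r-k$, and its law is invariant under orthogonal maps of $\mathcal N(S_*)$. So $\mathbb ER_1=(1-r/(n-k))\Pi^\perp$.

Let $\|\Delta\|\le\varepsilon\lambda$ with $0<\varepsilon<1$, and put $D=\hat S-S$. Lemma 2.3 gives $\|D\|\le\varepsilon\lambda$, $\ \Pi\hat S\Pi\succeq(1-\varepsilon)\lambda\Pi$, and
$$(R_1D\Pi)(\Pi\hat S\Pi)=-R_1D\,\Pi^\perp\hat S\Pi.$$
Consequently
$$\|R_1S\Pi\|\le\|R_1\hat S\Pi\|+\|R_1D\Pi\|\le(1-\varepsilon)^{-1}\|\Pi^\perp\hat S\Pi\|.$$
The condition $\|\Delta\|\le\varepsilon\lambda$ persists. If it holds initially, then
$$\mathbb E\|\Delta_t\|^2\ge\mathbb E\|\Pi^\perp S_t\Pi\|^2\ge\Big((1-\varepsilon)^2\Big(1-\frac r{n-k}\Big)\Big)^t\|\Pi^\perp S_0\Pi\|^2.$$
Take $S_0=S_*+ww^T$, where $w$ is small, $\Pi w\ne0$ and $\Pi^\perp w\ne0$. Then let $\varepsilon\to0$. ∎

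## 4. Solution of Problem II for Small Rank

Let $1\le k<r$. Each experiment now exposes null vectors of $S_*$, and semidefiniteness removes the corresponding rows and columns of the error. This is an instance of facial reduction [11]. Its effect is to damp the random fluctuations of the iteration much faster than its bias.

Let $R_0$ be the orthogonal projector onto $\mathcal R(P)\cap\mathcal N(S_*)$, and put $P_1=P-R_0$. Almost surely their ranks are $r-k$ and $k$. Also $P_1\Pi=P\Pi$.

Every $S'\in\mathcal C$ satisfies $R_0S'R_0=0$, and hence $S'R_0=0$. Thus $\mathcal C\subset S_*+\mathcal V$, where
$$\mathcal V=\{E=E^T\mid ER_0=0,\ PEP=0\}.$$
The orthogonal projection of $\Delta$ onto $\mathcal V$ is
$$M_1=(I-R_0)\Delta(I-R_0)-P_1\Delta P_1=Q\Delta Q+Q\Delta P_1+P_1\Delta Q.$$
Put $Y_1=\hat\Delta-M_1\in\mathcal V$. Write $\Delta=T_0+F$ with $F=T_1+T_1^T+N$, where
$$T_0=\Pi\Delta\Pi,\qquad T_1=\Pi\Delta\Pi^\perp,\qquad N=\Pi^\perp S\Pi^\perp\succeq0.$$
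Finally put $b=2\|T_1P_1\|+\|NP_1\|$ and $\beta_1=(r-k)/(n-k)$. Note that $\|P_1FP_1\|\le b$.

**Lemma 4.1.** *If $S_*+E\in\mathcal C$, then*
$$\|Y_1\|^2\le\langle Y_1,E-\Delta\rangle.\tag{4.1}$$
*In particular, $\|Y_1\|\le\|\Delta\|$. Moreover,*
$$\mathbb E\|\hat\Delta\|^2\le\|\Delta\|^2-\beta_1\|F\|^2=(1-\beta_1)\|\Delta\|^2+\beta_1\|T_0\|^2,\tag{4.2}$$
$$\mathbb Eb^2\le\frac{3k}{n-k}\|F\|^2.\tag{4.3}$$

*Proof.* The matrix $\hat S$ is the projection of $S_*+M_1$ onto $\mathcal C$, so $\langle Y_1,E-\hat\Delta\rangle\ge0$. Since $\langle Y_1,M_1\rangle=\langle Y_1,\Delta\rangle$, this is (4.1). The choice $E=0$ gives $\|Y_1\|\le\|\Delta\|$.

Invariance under orthogonal maps of $\mathcal N(S_*)$ gives
$$\mathbb ER_0=\beta_1\Pi^\perp,\qquad \mathbb E\,\Pi^\perp P_1\Pi^\perp\preceq\frac k{n-k}\Pi^\perp.$$
Now take expectations in
$$\|\hat\Delta\|^2\le\|M_1\|^2\le\|\Delta\|^2-2\|T_1R_0\|^2-\|NR_0\|^2$$
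and in $b^2\le3(2\|T_1P_1\|^2+\|NP_1\|^2)$. ∎

**Theorem 4.1.** *There is an absolute constant $c_1$ with the following property. If $k\ge1$ and $\eta=\sqrt{k/r}+r/n\le1/c_1$, then for every $S_0\succeq0$ and every $t$,*
$$\mathbb E\|\Delta_t\|^2\le(1+c_1\eta)\big(1-(2-c_1\eta)\rho\big)^t\|\Delta_0\|^2.$$

*Proof.* Consider the orthogonal projection $\mathcal JE=E-\Pi^\perp E\Pi^\perp$ of symmetric matrices. Put
$$T=\mathcal J\Delta=\Delta-N,\qquad T'=(I-R_0)T(I-R_0),\qquad H=\mathcal J(P_1\Delta P_1).$$
Then $\mathcal JM_1=T'-H$ and $\langle Y_1,T'\rangle=\langle Y_1,T\rangle$.

Since $S_*+QNQ\in\mathcal C$, inequality (4.1) gives
$$\langle Y_1,T\rangle\le-\|Y_1\|^2-\langle Y_1,QNP_1+P_1NQ\rangle\le-\|Y_1\|^2+\sqrt2\,b\|Y_1\|.$$
Therefore
$$\begin{aligned}\|\hat T\|^2&\le\|T'-H\|^2+2\langle T'-H,Y_1\rangle+\|Y_1\|^2\\
&\le\|T'-H\|^2+(\sqrt2\,b+\|H\|)^2\\
&\le\|T\|^2-2\langle P_1TP_1,P_1\Delta P_1\rangle+3\|H\|^2+4b^2.\end{aligned}$$

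Put $a=\|PT_0P\|$ and $\mu=\|P\Pi\|_2^2$. Both $P_1TP_1$ and $P_1\Delta P_1$ lie within distance $b$ of $PT_0P$, so their inner product is at least $a^2-2ab-b^2$. Also
$$\|H\|\le\sqrt2\,\|\Pi PT_0P\|+b\le\sqrt2\,\mu^{3/2}\|T_0\|+b.$$
Using $4ab\le\eta a^2+4b^2/\eta$, we obtain
$$\|\hat T\|^2\le\|T\|^2-(2-\eta)a^2+16b^2/\eta+12\mu^3\|T_0\|^2.$$

By (2.1), $\mathbb Ea^2\ge\rho\|T_0\|^2$. By Lemma 2.2(a), $\mathbb E\mu^3=O(\beta^3)=O(\eta\rho)$. In (4.3) we have $k/(n-k)=O(\eta^2\beta)$. Hence, for an absolute constant $C$,
$$\mathbb E\|\hat T\|^2\le\|T\|^2-(2-C\eta)\rho\|T_0\|^2+C\eta\beta\|F\|^2.\tag{4.4}$$

For small $\eta$ we have $\beta_1\ge\beta/2$ and $\rho\le2\eta\beta$. Set $\theta=(2C+8)\eta$ and $V=\|T\|^2+\theta\|\Delta\|^2$. Adding $\theta$ times (4.2) to (4.4) gives
$$\mathbb E\hat V\le V-(2-C\eta)\rho\|\Delta\|^2\le qV,\qquad q=1-\frac{2-C\eta}{1+\theta}\rho.$$

Put $e_t=\mathbb E\|\Delta_t\|^2$. Since $\|T_0\|^2\le V$, inequality (4.2) now gives
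$$e_{t+1}\le(1-\beta_1)e_t+\beta_1(1+\theta)q^te_0.$$
We have $1-q\le2\rho\le8\eta\beta_1$. Induction therefore yields $e_t\le Lq^te_0$, where
$$L=\frac{(1+\theta)\beta_1}{\beta_1-(1-q)}=1+O(\eta).\qquad∎$$

This bound does not involve the sizes of the eigenvalues of $S_*$, and (3.2) shows that its constant 2 is optimal. The doubling is not a one-step contraction of the error. Indeed, for $S=0$ we have $\hat S=PS_*P$, and (2.1) gives
$$\mathbb E\|\hat\Delta\|^2\ge(1-(1+k/r)\rho)\|\Delta\|^2.$$

We next let $r$ be proportional to $n$.

**Theorem 4.2.** *Let $n\to\infty$, $\ r/n\to\alpha\in(0,1)$ and $1\le k=o(n)$. Then*
$$\gamma\to\max\{(1-\alpha^2)^2,\,1-\alpha\}.$$
*Thus the unconstrained limiting rate $1-\alpha^2$ is exactly squared if and only if $\alpha\le(\sqrt5-1)/2$.*

*Proof.* Since $\rho\to\alpha^2$, the lower bound follows from Theorems 3.1 and 3.2. For the upper bound, assume $k<\min(r,n-r)$, and suppose first that $0<\|\Delta\|\le\lambda/n$.

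Take $R_1$ as in Theorem 3.2. The projector $R_2=\Pi^\perp-R_0-R_1$ has rank $k$ almost surely, so $\mathbb E\|FR_2\|^2\le k\|F\|^2/(n-k)$. Put
$$\zeta=\|\Pi P\Pi-\beta\Pi\|_2+\frac{b+\|FR_2\|}{\|\Delta\|}+\frac1n.$$
Then $\zeta=O(1)$. By Lemma 2.2(a) and (4.3), $\mathbb E\zeta\to0$ uniformly in $\Delta$.

Consider
$$E=(\Pi+R_1)(F+T_1^TS_*^+T_1)(\Pi+R_1).$$
The Schur complement criterion gives $S_*+F+T_1^TS_*^+T_1\succeq0$, so $S_*+E\succeq0$. Also $PEP=0$, so (4.1) applies. Since $Y_1R_0=0$ and $I-R_0=\Pi+R_1+R_2$, it gives
$$\begin{aligned}\langle Y_1,T_0\rangle&\le-\|Y_1\|^2+\big(2\|FR_2\|+\|\Delta\|^2/\lambda\big)\|Y_1\|\\&\le-\|Y_1\|^2+O(\zeta)\|\Delta\|^2.\end{aligned}$$

For $Y_0=\Pi Y_1\Pi$, we have
$$\|Y_0\|^2=\langle Y_1,Y_0-PY_0P\rangle,\qquad \|Y_0-PY_0P\|^2\le(1-\beta^2+2\zeta)\|Y_0\|^2.$$
Thus $\|Y_0\|^2\le(1-\beta^2+2\zeta)\|Y_1\|^2$. Moreover,
$$\Pi M_1\Pi=T_0-\Pi PT_0P\Pi-\Pi P_1FP_1\Pi$$
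lies within distance $O(\zeta)\|\Delta\|$ of $(1-\beta^2)T_0$. Combining these three estimates,
$$\begin{aligned}\|\hat T_0\|^2&\le\|(1-\beta^2)T_0+Y_0\|^2+O(\zeta)\|\Delta\|^2\\&\le(1-\beta^2)^2\|T_0\|^2+O(\zeta)\|\Delta\|^2.\end{aligned}$$

Together with (4.2), this gives the componentwise inequality
$$\mathbb E\begin{pmatrix}\|\hat T_0\|^2\\ \|\hat\Delta\|^2\end{pmatrix}\le\begin{pmatrix}(1-\beta^2)^2&\varepsilon_n\\ \beta_1&1-\beta_1\end{pmatrix}\begin{pmatrix}\|T_0\|^2\\ \|\Delta\|^2\end{pmatrix},\qquad 0<\varepsilon_n\to0.$$
The spectral radius $q_n$ of this positive matrix tends to the stated maximum. The condition $\|\Delta\|\le\lambda/n$ persists. So all starts satisfying it have $\mathbb E\|\Delta_t\|^2\le Lq_n^t$, with $L$ independent of $t$ and of the start.

For an arbitrary start, fix $n$ and let $\nu$ be the first time at which $\|\Delta_t\|\le\lambda/n$. A nonzero symmetric $E$ has $PEP\ne0$ almost surely. Dini's theorem therefore gives
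$$\phi(p)=\max_{E=E^T,\ \|E\|=1}\mathbb E(1-\|PEP\|^2)^p\to0\qquad(p\to\infty).$$
By Lemma 2.3(a) and Markov's inequality,
$$\Pr(\nu>t)\le(n\|\Delta_0\|/\lambda)^{2p}\phi(p)^t.$$
Choose $p$ with $\phi(p)<q_n$. Then $\mathbb Eq_n^{-\nu}<\infty$, and conditioning at time $\nu$ gives
$$\mathbb E\|\Delta_t\|^2\le\|\Delta_0\|^2\Pr(\nu>t)+Lq_n^t\,\mathbb Eq_n^{-\nu}.$$
Hence $\gamma\le q_n$. Finally, $(1-\alpha^2)^2\ge1-\alpha$ is equivalent to $\alpha^2+\alpha\le1$. ∎

## 5. Solution of Problem II for Large Rank

The gain can disappear even when $k/n$ is tiny. For fixed $r$, this already happens at $k\asymp\log^3n$. The proof shows that whatever error the constraint removes is compensated by a displacement in a slowly decaying direction.

**Theorem 5.1.** *There is an absolute constant $c_2$ such that, if $k\geq1$ and $\vartheta=(r+\log n)/\sqrt k\le1/c_2$, then*
$$1-(1+c_2\vartheta)\rho\le\gamma\le1-\rho.$$

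*Proof.* Only the lower bound needs proof. Put
$$\omega=32(r+\log n),\qquad x=\|\Delta^\circ\|,\qquad \tau=\operatorname{tr}\Delta.$$
Then $\omega^2/n\le\omega^2/k=O(\vartheta^2)$. Throughout, $\vartheta$ is sufficiently small.

Call $S\succeq0$ *admissible* if $0<\|\Delta\|\le\lambda/n$ and $|\tau|\le8\omega x$. In that case $\|\Delta\|\le2x$. Call a step *good* if
$$\|P\Delta^\circ P\|_2\le\frac{\omega x}n,\qquad P\Pi P\succeq\frac k{2n}P.$$
By Lemma 2.2 with $s=4\sqrt{\log n}$, a step is good with probability at least $1-n^{-4}$. In (i)–(iii) we consider a good step from an admissible $S$. Then $W=P\Delta P$ satisfies $\|W\|_2\le9\omega x/n$, and Lemma 2.3(c) supplies a matrix $Z$.

*(i) The error removed by the constraint.* A unit vector $z\in\mathcal R(Z)$ satisfies $S_*z=-\hat\Delta z$. Hence
$$\|\Pi z\|\le1/n,\qquad z^TS_*z\le2x/n.\tag{5.1}$$
Since $\|P\Pi^\perp\|_2^2\le1-k/(2n)$, it follows that $z^TQz\ge k/(2n)-3/n\ge k/(4n)$. Therefore
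$$\operatorname{tr}Z\le\frac{4n}k\operatorname{tr}QZ\le\frac{2n}k\operatorname{tr}[W]_+\le\frac{18r\omega x}k.\tag{5.2}$$
We also have
$$\|Y\|^2=\langle Z,\hat S-S+W\rangle\le\langle Z,W\rangle,\qquad \langle Y,\hat\Delta\rangle=-\langle Z,S_*\rangle.$$
By (5.1),
$$\|M\|^2-\|\hat\Delta\|^2=\|Y\|^2+2\langle Z,S_*\rangle\le\frac{10\omega x}n\operatorname{tr}Z.\tag{5.3}$$

*(ii) Admissibility is preserved.* We have $\operatorname{tr}M=(1-\beta)\tau-\operatorname{tr}P\Delta^\circ P$, where $|\operatorname{tr}P\Delta^\circ P|\le\beta\omega x$. Lemma 2.3(c) gives $0\le\hat\tau-\operatorname{tr}M\le\beta(|\tau|+\omega x)/2$. Hence
$$\max\{|\operatorname{tr}M|,|\hat\tau|\}\le(8-5\beta/2)\omega x.\tag{5.4}$$
Combining (5.2)–(5.4) with $\hat\tau-\operatorname{tr}M\le\operatorname{tr}Z$, we get
$$\|M^\circ\|^2-\hat x^2\le\frac{26\omega x}n\operatorname{tr}Z=O(\vartheta^2\beta)x^2.\tag{5.5}$$
Define $\xi$ by $\|M^\circ\|^2=(1-\xi)x^2$. Then
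$$|\xi|=x^{-2}\Big|\,\|W\|^2+\frac{(\operatorname{tr}M)^2-\tau^2}n\Big|=O(r\omega^2/n^2)=O(\vartheta^2\beta).\tag{5.6}$$
So both $\|M^\circ\|$ and $\hat x$ are at least $(1-\beta/4)x$. By (5.4) and Lemma 2.3(a), $\hat S$ is admissible. Moreover, (5.5) gives
$$\|M^\circ\|-\hat x\le\frac{26\omega}n\operatorname{tr}Z.\tag{5.7}$$

*(iii) The compensating displacement.* The matrix $\Phi=(k/n)I-\Pi$ is traceless, and $\|\Phi\|\le\sqrt k$. By (5.1),
$$\langle\Phi,Y\rangle=\frac kn\operatorname{tr}QZ+\langle P\Pi P,Z\rangle-\langle\Pi,Z\rangle\ge\frac k{4n}\operatorname{tr}Z.$$
For symmetric $E$ define
$$\psi(E)=\|E^\circ\|+\frac{104\omega}k\langle\Phi,E\rangle=(1+O(\vartheta))\|E^\circ\|.$$
Then (5.7) shows that $\psi(\hat\Delta)\ge\psi(M)$.

*(iv) Expectations.* For any step from an admissible $S$, define $\xi$ as above. Then $-3\le\xi\le1$, and Lemma 2.1 gives
$$\mathbb E\xi\le\rho+2\sigma/n,\qquad \mathbb E\langle\Phi,M\rangle=(1-\rho)\langle\Phi,\Delta\rangle.$$
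By (5.6), $\mathbb E\xi^2=O(\vartheta^4\rho+n^{-4})$. Both $n^{-4}$ and $\sigma/n$ are $O(\vartheta\rho)$. Using $\sqrt{1-\xi}\ge1-\xi/2-\xi^2/2$, we obtain
$$\mathbb E[\psi(\hat\Delta)\mathbf 1_{\rm good}]\ge\mathbb E\psi(M)-O(n^{-4})x\ge q\,\psi(\Delta),$$
where $q=1-(\tfrac12+C\vartheta)\rho>0$ and $C$ is absolute.

Take $S_0=S_*+\varepsilon(uu^T-vv^T)$, with orthonormal $u,v\in\mathcal R(S_*)$ and small $\varepsilon>0$. This matrix is admissible. Iterating on the event that all steps are good gives
$$\mathbb E\|\Delta_t\|\ge\tfrac12q^t\psi(\Delta_0).$$
Hence $\gamma\ge q^2\ge1-(1+2C\vartheta)\rho$. ∎

## 6. The Algorithm and an Example

The iteration analysed above consists of the following steps, which our theorems assume to be carried out exactly.

1. Split the current matrix into its symmetric part $S$ and its anti-symmetric part $K$.
2. Draw $X$, orthonormalize its columns, and measure $B=X^TA_*X$.
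3. Replace $K$ by $K+X\big((B-B^T)/2-X^TKX\big)X^T$.
4. Replace $S$ by the nearest $S'\succeq0$ with $X^TS'X=(B+B^T)/2$. This is a semidefinite least-squares problem [3]. If $k<r$, first restrict it to the face $S'R_0=0$.
5. Return to step 2.

**Example.** Let $n=1000$, $r=10$ and $k=1$, so that $\rho\approx1.0987\times10^{-4}$. Each experiment reveals nine random null vectors of $S_*$. Almost surely, 111 experiments reveal its whole null space and so determine $S_*$.

Nevertheless, starting from $S_0=0$, inequality (3.2) shows that more than 56,000 steps are needed to reduce the root-mean-square error by a factor of $10^3$. By Theorem 2.1, 126,000 steps suffice. If instead $S_*=0$, the same reduction takes at most 1,375 steps from any start.
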